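\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SR}{\mathrm{SR}}

\title{Learning the Mean--Variance Frontier in High Dimensions:\\ A Rate--Distortion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well any learning algorithm can solve the continuous-time mean--variance (MV) problem when the market price of risk is an unknown function of time, taken from an arbitrary set. Performance is governed by one number $R$, the value of a rate--distortion problem. The minimax quadratic loss lies between $e^{-2R}$ and $e^{-R}$. If bankruptcy is prohibited, it equals $e^{-R+O(1+\sqrt R)}$, with constants that do not depend on the set, the number of assets, the horizon or the training data. We then treat markets in which the number of assets is proportional to the horizon and to the length of the training history. We find the exact exponent of the best Sharpe ratio, with and without bankruptcy prohibition. Finally, we construct one bankruptcy-free learner that is told nothing about the drift and matches, to leading order, the best bankruptcy-free learner that knows all the assets' Sharpe ratios up to relabeling. Their common exponent is the value of an entropic optimal transport problem.

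\bigskip
\noindent{\bf Key words.} Mean--variance portfolio selection, reinforcement learning, mean--blur problem, curse of dimensionality, rate--distortion theory, entropic optimal transport.
\end{abstract}

\section{Introduction}

An investor who knows the market price of risk $\rho$ can attain the Sharpe ratio $(e^{|\rho|^2T}-1)^{1/2}$ over a horizon $T$ (Zhou and Li (2000)). Expected returns, however, are very hard to estimate (Merton (1980)). Wang and Zhou (2020) proposed to get around this mean--blur problem by reinforcement learning (RL), which looks for the mean--variance (MV) efficient strategy without estimating a model. They pointed out that their algorithm has no computational curse of dimensionality, tested it in stationary and non-stationary markets with one stock, and left markets with many stocks for later work. Their proposal raises a question that no analysis of a particular algorithm can answer. Given the number of assets, the data and our prior knowledge, how much of the efficient frontier can be learned at all?

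Existing results fall into three groups. The first concerns specific RL algorithms. Wang (2019) extended the method to many assets. Huang, Jia and Zhou (2026) proved a sublinear regret bound for the Sharpe ratio, and Chen, Yu and Zhao (2026) obtained a nearly inverse-linear convergence rate for a posterior-guided algorithm. These guarantees fix the market and let the number of episodes grow. The second group models the uncertainty, either by a prior (De Franco, Nicolle and Pham (2019)) or by an ambiguity set that leads to a single worst-case market (Pham, Wei and Zhou (2022)). The third group lets the dimension grow with the sample. It mostly concerns static portfolios; see El Karoui (2010) and Da, Nagel and Xiu (2024), as well as the finite-sample analysis of Kan and Zhou (2007). Deng, Gao and Wang (2026) analyzed a family of regularized multiperiod plug-in rules in high dimensions. We know of no result that identifies the best performance over \emph{all} dynamic learners, including those that keep learning while they invest, when the dimension is large.

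Our main contribution, Theorem 3, does this for an arbitrary set of deterministic, possibly time-varying, prices of risk and for general training data. The answer is given by a rate--distortion problem, which measures how well the candidate markets can be fitted to pure noise. The bounds are non-asymptotic and free of the dimension. They determine the exponent of the loss within an unimprovable factor of two for the unconstrained problem, and to leading order for the problem with bankruptcy prohibition of Bielecki et al.\ (2005). Under that prohibition, one learner can also compete with countably many model classes at once.

Our second contribution is the solution of the high-dimensional problem. Theorem 5 gives the exact price of not knowing the direction of $\rho$, together with a linear feedback rule that attains it. Theorem 6 gives a learner that uses no prior knowledge and is optimal market by market, in the sense of the compound decision theory of Robbins (1951).

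Several ingredients come from elsewhere. Least favorable mixtures and their minimal entropy martingale measures are standard in robust utility maximization (Schied and Wu (2005), F\"ollmer and Gundel (2006)). The link between mixtures and rate--distortion functions is classical (Csisz\'ar (1974)), and so is the replication of statistical tests (F\"ollmer and Leukert (1999)). What removes the dimension from our bounds is a Gaussian convexity theorem that W.-K.~Chen (2023) proved in the study of spin glasses. Minimax detection of Gaussian signals is treated in Ingster and Suslina (2003). Exponents similar to that of Theorem 6 occur in testing from unlabeled data on finite alphabets (Marano and Willett (2019), Chen and Wang (2019)).

Section 2 sets up the learning problem and Section 3 proves the general theorem. Section 4 deals with many assets, and Section 5 concludes.

\section{Formulation of Problem}

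\subsection{Classical MV problem}

There are $d$ risky assets, with discounted prices
$$dS_t=\mathrm{diag}(S_t)\,\sigma_t\,(\rho_t\,dt+dW_t),\qquad 0\le t\le T.$$
The volatility $\sigma_t$ is deterministic and positive definite. We treat it as known, since quadratic variations reveal it. Observing prices is then the same as observing
$$Y_t=\int_0^t\rho_s\,ds+W_t.$$
The price of risk $\rho$ is a deterministic element of $L^2([0,T];\R^d)$, with norm $\|\rho\|$. We absorb $\sigma$ into the portfolio and write the discounted wealth as
$$dX_t=u_t\cdot dY_t,\qquad X_0=x_0>0.$$

The efficient strategies are the minimizers of $\E(X_T-w)^2$, where $w>x_0$ is a Lagrange multiplier (Zhou and Li (2000)). We fix $w$ and define the loss and the Sharpe ratio by
$$L_\rho=\frac{\E_\rho(X_T-w)^2}{(x_0-w)^2},\qquad
\SR_\rho=\frac{\E_\rho X_T-x_0}{\sqrt{\mathrm{Var}_\rho X_T}}.$$
When $\rho$ is known, the least loss is $e^{-\|\rho\|^2}$ and the corresponding Sharpe ratio satisfies $1+\SR_\rho^2=1/L_\rho$.

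\subsection{MV problem with learning}

Now the agent knows only that $\rho$ belongs to a nonempty set $\Theta\subset L^2([0,T];\R^d)$. Before investing she receives training data $D$, with values in a standard Borel space and independent of $W$. The law of $D$ is $\kappa_\rho$, and our only assumption is that the laws $\kappa_\rho$ are mutually equivalent. Let $\PP_\rho$ be the law of $(D,Y)$.

A \emph{learner} is a process $u$, progressively measurable for the filtration generated by $D$ and $Y$, such that $\E_\rho\int_0^T|u_t|^2dt<\infty$ for all $\rho\in\Theta$. This covers RL algorithms run by a price taker: let $D$ consist of the prices in the training episodes and the random numbers used for exploration. The minimax losses are
$$V(\Theta)=\inf_u\sup_{\rho\in\Theta}L_\rho,\qquad
V_+(\Theta)=\inf_{u:\,X\ge0}\ \sup_{\rho\in\Theta}L_\rho .$$

We use the static form of these problems. Let $\Q$ be the Wiener measure. The symbol $\E_\Q$ always means integration over $Y$ with $D$ held fixed. Put
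$$f=\frac{w-X_T}{w-x_0},\qquad b=\frac{w}{w-x_0},\qquad b'=\frac{w}{x_0},$$
so that $L_\rho=\E_\rho f^2$ and $1/b+1/b'=1$. The functions $f(D,Y)$ produced by learners are exactly those in $\bigcap_\rho L^2(\PP_\rho)$ that satisfy
\begin{equation}\label{budget}
\E_\Q f=1\quad\text{a.s.}
\end{equation}
Indeed, the wealth of a learner is a martingale under $\kappa_\rho\otimes\Q$, by the Cauchy--Schwarz and Burkholder inequalities. Conversely, martingale representation of $f_t=\E_\Q[f\,|\,Y_s,s\le t]$ gives a replicating portfolio that does not depend on $\rho$.\footnote{It is square integrable under each $\PP_\rho$. H\"older's inequality gives $|f_t|\le C\,\E_\rho[|f|^{3/2}\,|\,D,Y_s,s\le t]^{2/3}$, so $\sup_t|f_t|\in L^2(\PP_\rho)$ by Doob's inequality. Now apply It\^o's formula to $f_t^2$.}

The constraint $X\ge0$ is equivalent to $f\le b$. We may also assume $f\ge0$, since replacing $f$ by $f^+/\E_\Q f^+$ preserves the constraints and does not increase $|f|$. From now on $f$ is called \emph{feasible} if it is nonnegative and satisfies (\ref{budget}) and, in the constrained problem, $f\le b$.

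We can now define the quantity that governs both problems. Write $\KL$ for relative entropy and $I$ for mutual information. Let $J$ range over the joint laws of $(\rho,D,Y)$ under which $\rho$ takes finitely many values in $\Theta$ and $Y$ is a standard Brownian motion independent of $D$. Under $J$, the variable $\rho$ may depend on both $D$ and $Y$. Set
\begin{equation}\label{R}
R(\Theta)=\inf_J\left\{\E_J\Big[\tfrac12\|\rho\|^2-\int_0^T\rho\cdot dY\Big]+I(\rho;Y\,|\,D)+\E_J\,\KL(J_{D|\rho}\,|\,\kappa_\rho)\right\}.
\end{equation}
The integral is the Wiener integral, evaluated at the value taken by $\rho$.

The first term is the squared-error distortion, up to a constant, of describing pure noise by a drift from $\Theta$. The second is the information used by that description. The third charges for misleading training data. Without training data, (\ref{R}) is the Lagrangian form of Shannon's rate--distortion problem for white noise with reproduction alphabet $\Theta$.

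\section{Solving the MV Learning Problem}

\subsection{Reduction to Bayesian markets}

Let $\pi$ be a finitely supported prior on $\Theta$, let $\E_\pi=\sum_\rho\pi(\rho)\E_\rho$, and let $\pi_D$ be the posterior given $D$. Define
$$Z=\sum_\rho\pi_D(\rho)\exp\Big(\int_0^T\rho\cdot dY-\tfrac12\|\rho\|^2\Big),\qquad K=-\E_\Q\ln Z.$$
Then $\E_\Q Z=1$, the variable $K$ is a bounded nonnegative function of $D$, and
\begin{equation}\label{cond}
\E_\pi[f^2\,|\,D]=\E_\Q[Zf^2].
\end{equation}

\begin{theorem}
In both the unconstrained and the constrained problem, the minimax loss is attained and equals $\sup_\pi\inf_f\E_\pi f^2$, the infimum being over feasible $f$. Moreover,
\begin{equation}\label{dual}
e^{-R(\Theta)}=\sup_\pi\E_\pi e^{-K}.
\end{equation}
\end{theorem}

\begin{proof}
Let $v=\sup_\pi\inf_f\E_\pi f^2$. The minimax loss is clearly at least $v$.

Take a finite $\Theta_0\subset\Theta$ and $\varepsilon>0$. The vectors of $\R^{\Theta_0}$ that dominate $(\E_\rho f^2)_{\rho\in\Theta_0}$ for some feasible $f$ form a nonempty convex set. Suppose it does not contain $(v+\varepsilon,\dots,v+\varepsilon)$. Separation gives a prior $\pi$ on $\Theta_0$ with $\E_\pi f^2\ge v+\varepsilon$ for every feasible $f$ whose losses on $\Theta_0$ are finite. Mixing $\pi$ with a small multiple of the uniform prior gives a Bayes loss above $v$, a contradiction. So some feasible $f$ has loss at most $v+\varepsilon$ throughout $\Theta_0$.

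Fix $\rho_0\in\Theta$. For $\rho\in\Theta$ and $\varepsilon>0$, consider the feasible $f$ with loss at most $v+\varepsilon$ at both $\rho_0$ and $\rho$. They form a bounded convex subset of $L^2(\PP_{\rho_0})$. It is closed, by Fatou's lemma and because convergence in $L^2(\PP_{\rho_0})$ implies convergence in $L^1(\kappa_{\rho_0}\otimes\Q)$. These sets are thus weakly compact and have the finite intersection property. A common point has loss at most $v$ on all of $\Theta$.

For (\ref{dual}), let $\pi\otimes\PP$ be the joint law of $(\rho,D,Y)$ under the prior $\pi$. The chain rule in the order $\rho,D,Y$ shows that $\KL(J\,|\,\pi\otimes\PP)$ equals the expression in braces in (\ref{R}) plus $\KL(J_\rho\,|\,\pi)$. Hence $R=\inf_\pi\inf_J\KL(J\,|\,\pi\otimes\PP)$.

Now fix $\pi$ and use the order $D,Y,\rho$. The last term vanishes when $J$ uses the true posterior of $\rho$ given $(D,Y)$. With $\kappa_\pi=\sum_\rho\pi(\rho)\kappa_\rho$, the inner infimum is therefore
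$$\inf_\nu\{\KL(\nu\,|\,\kappa_\pi)+\E_\nu K\}=-\ln\E_\pi e^{-K},$$
by the Gibbs variational principle.
\end{proof}

\subsection{A dimension-free moment bound}

By (\ref{cond}), the Bayes loss depends on the whole law of $Z$, whereas $R$ involves only the mean of $\ln Z$. The usual Gaussian concentration inequality bounds the fluctuations of $\ln Z$ by $\max\|\rho\|$, which in high dimensions can be far larger than $K$. The next result bounds them in terms of $K$ itself. It is a consequence of the convexity theorem of W.-K.~Chen (2023), and we include the short argument.

\begin{theorem}
For every value of $D$ and every real $\lambda\le1$,
\begin{equation}\label{moment}
\E_\Q Z^\lambda\le e^{\lambda(\lambda-1)K}.
\end{equation}
\end{theorem}

\begin{proof}
Under $\Q$, the variable $\ln Z$ has the law of $F(B_1)$, where $B$ is a finite-dimensional Brownian motion and $F$ is the logarithm of a finite sum of exponentials of affine functions. Thus $F$ is convex and smooth, with bounded derivatives. The function
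$$\varphi(\lambda)=\lambda^{-1}\ln\E e^{\lambda F(B_1)},\qquad\varphi(0)=-K,$$
is smooth on $\R$, and $\varphi(1)=0$.

The formula of Bou\'e and Dupuis (1998) and Borell (2000) states that
$$\ln\E e^{\lambda F(B_1)}=\sup_v\E\Big[\lambda F\Big(B_1+\int_0^1v\,dt\Big)-\frac12\int_0^1|v|^2dt\Big],$$
where $v$ ranges over square-integrable adapted processes. For $\lambda>0$, replacing $v$ by $\lambda v$ gives
$$\varphi(\lambda)=\sup_v\E\Big[F\Big(B_1+\lambda\int_0^1v\,dt\Big)-\frac\lambda2\int_0^1|v|^2dt\Big],$$
a supremum of convex functions of $\lambda$. For $\lambda<0$,
$$\varphi(\lambda)=\inf_v\E\Big[F\Big(B_1+\int_0^1v\,dt\Big)+\frac1{2|\lambda|}\int_0^1|v|^2dt\Big],$$
and the expectation is jointly convex in $(v,\lambda)$. So $\varphi$ is convex on each half-line and, being smooth, on $\R$.

Compare $\varphi$ with the line through $(0,-K)$ and $(1,0)$. We get $\varphi(\lambda)\le(\lambda-1)K$ for $0\le\lambda\le1$, and the reverse inequality for $\lambda<0$. Multiplying by $\lambda$ proves (\ref{moment}).
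\end{proof}

\subsection{The rate--distortion theorem}

\begin{theorem}[Rate--Distortion Theorem]
Let $\Theta$ be any nonempty set and let $R=R(\Theta)$.
\begin{description}
\item[(a)] $e^{-2R}\le V(\Theta)\le e^{-R}$.
\item[(b)] $R-2\sqrt{R\ln b'}-\ln b\ \le\ -\ln V_+(\Theta)\ \le\ R+2\sqrt{R\ln b}$.
\item[(c)] Let $\Theta_1,\Theta_2,\dots$ be nonempty subsets of $\Theta$, let $R_j=R(\Theta_j)$, and let $\omega_j>0$ satisfy $\sum_j\omega_j\le1$. There is one learner with $X\ge0$ such that, for all $j$ and all $\rho\in\Theta_j$,
$$-\ln L_\rho\ge R_j-2\sqrt{R_j\ln(b'/\omega_j)}-2\ln b.$$
\end{description}
\end{theorem}

\begin{proof}
\emph{Lower bounds on the loss.} Fix a prior and $\eta\in(0,1]$, and put $\varepsilon=\eta/(1+\eta)\le1/2$. For feasible $f\le b$, H\"older's inequality and (\ref{moment}) give
\begin{align*}
1=\E_\Q f&\le b^{1-2\varepsilon}\,\E_\Q[(Zf^2)^\varepsilon Z^{-\varepsilon}]\\
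&\le b^{1-2\varepsilon}(\E_\Q Zf^2)^\varepsilon(\E_\Q Z^{-\eta})^{1-\varepsilon}
\le b^{1-2\varepsilon}(\E_\Q Zf^2)^\varepsilon e^{\eta K}.
\end{align*}
Hence $\E_\Q Zf^2\ge b^{1-1/\eta}e^{-(1+\eta)K}$. Average over $D$, apply Jensen's inequality, and take the supremum over $\pi$. By (\ref{cond}) and (\ref{dual}),
\begin{equation}\label{low}
V_+\ge b^{1-1/\eta}e^{-(1+\eta)R}.
\end{equation}
For $\eta=1$ the bound $f\le b$ is not used, so $V\ge e^{-2R}$. The right inequality in (b) follows from (\ref{low}) with $\eta=\sqrt{(\ln b)/R}$ if $R\ge\ln b$, and with $\eta=1$ otherwise.

\emph{Upper bounds on the loss.} By Theorem 1 it suffices to bound the Bayes loss of each prior. In the unconstrained problem take $f=Z^{-1}/\E_\Q Z^{-1}$. By Jensen's inequality,
$$\E_\Q Zf^2=1/\E_\Q Z^{-1}\le e^{-K}.$$
With (\ref{dual}), this completes (a).

In the constrained problem fix $\lambda\in(0,1]$ and let
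$$A=\{\ln Z\le-(1-\lambda)K+\lambda^{-1}\ln b'\}.$$
Markov's inequality for $Z^\lambda$ and (\ref{moment}) give $\Q(A^c)\le1/b'$ for each value of $D$. Thus $\Q(A)\ge1/b$, and $f=\mathbf 1_A/\Q(A)$ is feasible. It satisfies
$$\E_\Q Zf^2\le b\,(b')^{1/\lambda}e^{-(1-\lambda)K}.$$
Since $x\mapsto x^{1-\lambda}$ is concave, we obtain $V_+\le b\,(b')^{1/\lambda}e^{-(1-\lambda)R}$. If $R\ge\ln b'$, the choice $\lambda=\sqrt{(\ln b')/R}$ gives the left inequality in (b). Otherwise that inequality follows from $V_+\le1$.

\emph{Proof of (c).} Define $b_j>1$ by $1/b_j=1-\omega_j/b'$. By (b) and Theorem 1, there is $f_j$ with $0\le f_j\le b_j$, $\E_\Q f_j=1$ and
$$\E_\rho f_j^2\le b_j\exp\Big(-R_j+2\sqrt{R_j\ln(b'/\omega_j)}\Big),\qquad\rho\in\Theta_j.$$
Let $\psi=\inf_jf_j/b_j$. Then $\E_\Q(1-\psi)\le\sum_j(1-1/b_j)\le1/b'$, so $\E_\Q\psi\ge1/b$. The function $f=\psi/\E_\Q\psi$ is feasible and satisfies $f\le bf_j/b_j$ for every $j$. This gives (c).
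\end{proof}

Three comments help to read this result. First, nothing is assumed about the shape of $\Theta$. It may describe sparse drifts, slowly varying drifts or drifts with breaks at unknown dates. The dimension, the non-stationarity and the data affect the bounds only through $R$.

Second, neither exponent in (a) can be improved. If $\Theta=\{\rho\}$, then $R=\|\rho\|^2/2$ and $V=e^{-2R}$. Section 4.2 gives sets for which $-\ln V/R$ is arbitrarily close to one.

Third, the lower bounds apply whether or not an algorithm estimates parameters. A model-free method is subject to the same mean blur as any other method. On the other hand, (c) shows that an agent who must stay solvent need not commit to one model class. She can entertain $e^{o(R)}$ classes at no cost in the leading term.

\section{Markets with Many Assets}

In this section $\rho\in\R^d$ is constant, and the training data are prices observed for a total time $N\ge0$. For instance, $k$ episodes give $N=kT$. Conditioning $f$ on a sufficient statistic of $D$, together with $Y$, preserves the constraints and the mean and does not increase the variance. We may therefore take $D=U$, where
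$$U\sim\mathcal N(\sqrt N\rho,I_d),\qquad \bar Y:=Y_T/\sqrt T\sim\mathcal N(\sqrt T\rho,I_d).$$
Let $\gamma$ be the standard normal law on $\R$, and let $\E_\gamma$ denote integration over $U\sim\gamma^{\otimes d}$.

For a prior carried by a bounded subset of $\Theta$, let $M(U,\bar Y)$ be the mixture density of $(U,\bar Y)$ with respect to the standard normal law. Then
\begin{equation}\label{bayes}
V(\Theta)\ge\E_\gamma\big[1/\E_\Q M^{-1}\big],\qquad
e^{-R(\Theta)}\ge\E_\gamma\exp(\E_\Q\ln M).
\end{equation}
The first inequality follows from (\ref{budget}) and the Cauchy--Schwarz inequality. The second is (\ref{dual}) when the prior has finite support, because $Z=M/\E_\Q M$. It extends to the other priors by rounding to finer and finer nets and using Fatou's lemma.

\subsection{Equivalence of loss and Sharpe ratio}

The Sharpe ratio is scale-free, so a learner might hope to improve it by aiming at different targets in different markets. For the sets considered below this does not help.

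\begin{theorem}
Any learner with $L_\rho<1$ has $\SR_\rho\ge(1/L_\rho-1)^{1/2}$.

Conversely, let $\Theta$ be the orbit of a vector under all orthogonal maps, or under all permutations of the coordinates. If a learner has $\SR_\rho\ge c>0$ throughout $\Theta$, then $1+c^2\le1/V(\Theta)$. If also $X\ge0$ and $\E_\rho X_T\ge w$ throughout $\Theta$, then $c^2\le1/V_+(\Theta)$.
\end{theorem}

\begin{proof}
Let $g=X_T-x_0$. If $L_\rho<1$, then $\E_\rho g>0$, and the first claim follows from
$$L_\rho\ge\min_{k\in\R}\E_\rho(1-kg)^2=1/(1+\SR_\rho^2).$$

For the converse, the means $\E_\rho g$ are bounded on $\Theta$. This is clear for a finite orbit. For a sphere, $\PP_0\le C(\PP_\rho+\PP_{-\rho})$ gives $g\in L^2(\PP_0)$, and the Cauchy--Schwarz inequality applies. The standard deviations are then bounded too, since $\SR_\rho\ge c$.

Average $g$ over the group, acting on $(U,Y)$. The result has the same mean $m>0$ throughout $\Theta$. By Minkowski's inequality its standard deviation is at most $m/c$. A multiple of it therefore has loss at most $1/(1+c^2)$ throughout $\Theta$. In the constrained case $m\ge w-x_0$. Multiplying the averaged gain by $(w-x_0)/m\le1$ then keeps wealth nonnegative and gives loss at most $1/c^2$.
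\end{proof}

\subsection{The exact price of dimension}

Suppose the agent knows the efficient frontier but not the portfolio that generates it. That is, $\Theta=\{\rho\in\R^d:|\rho|^2=s\}$ with $s>0$. Put
$$\alpha=Ns/d,\qquad\beta=Ts/d.$$
An investor who knows $\rho$ has loss $e^{-d\beta}$. Define
\begin{align*}
\Phi&=\frac12\max_\Delta\Big\{1+\alpha+\beta-\frac1\Delta-\ln\Delta+\ln\big(1+(\beta-\alpha)\Delta\big)-2\ln(1+\beta\Delta)\Big\},\\
\Phi_+&=\frac12\max_\Delta\Big\{1+\alpha+\beta-\frac1\Delta-\ln\Delta+\ln(1-\alpha\Delta)-\beta\Delta\Big\}.
\end{align*}
Each maximum is over the interval of $\Delta>0$ on which the logarithms are defined. It is attained in the interior, since the expression tends to $-\infty$ at both ends.

\begin{theorem}
For all $d,N,T$ and $s$,
\begin{equation}\label{finite}
e^{-2s^2T(N+T)/d}\le V(\Theta)\le e^{-d\Phi}.
\end{equation}
The upper bound is achieved by the feedback rule
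\begin{equation}\label{rule}
u_t=(w-X_t)\,\frac{\sqrt N\,U+Y_t}{d/(s\Delta)+T-t},
\end{equation}
where $\Delta$ is a maximizer for $\Phi$. As $d\to\infty$ with $\alpha\ge0$ and $\beta>0$ fixed,
$$-\frac1d\ln V(\Theta)\to\Phi,\qquad-\frac1d\ln V_+(\Theta)\to\Phi_+.$$
\end{theorem}

\begin{proof}
Write $\xi=\rho\sqrt{d/s}$ and $H=\sqrt\alpha\,U+\sqrt\beta\,\bar Y$. The density of $(U,\bar Y)$ with respect to the standard normal law is $\exp(\xi\cdot H-(\alpha+\beta)|\xi|^2/2)$, and $|\xi|^2=d$ on $\Theta$.

We treat $\Phi$ (the first case) and $\Phi_+$ (the second case) together. Let $\Delta$ be a maximizer. Put $q=1/(1+\beta\Delta)$ in the first case and $q=1$ in the second, and let $p=1/(1-\alpha\Delta q)$. Then
\begin{equation}\label{phis}
\begin{aligned}
2\Phi&=1+\alpha+\beta-1/\Delta-\ln(\Delta p)+\ln q,\\
2\Phi_+&=1+\alpha+\beta-1/\Delta-\ln(\Delta p)-\beta\Delta.
\end{aligned}
\end{equation}
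In both cases the first-order condition for $\Delta$ reads
\begin{equation}\label{foc}
a^2+c^2=1-\Delta,\qquad\text{where }a=\Delta q\sqrt{\alpha p},\quad c=\Delta\sqrt{\beta q}.
\end{equation}

\emph{Step 1: $V\le e^{-d\Phi}$ and $R\ge d\Phi_+$.} Let $F_i=e^{-\Delta H_i^2/2}/C(U_i)$, where
$$C(x)=\sqrt q\,e^{-\alpha\Delta qx^2/2}\quad\text{or}\quad C(x)=e^{-\beta\Delta/2-\alpha\Delta x^2/2}$$
in the two cases. In the first case $\E_\Q F_i=1$, and we set $r(\xi_i)=\E_\rho F_i^2$. In the second $\E_\Q\ln F_i=0$, and we set $r(\xi_i)=\E_\rho F_i$. Here $\xi_i$ may be any real number.

Let $\tau=1/\Delta-\alpha-\beta$. Integrating over $\xi_i$ first gives, in both cases,
$$\frac1{\sqrt{2\pi}}\int_\R r(x)e^{-\tau x^2/2}dx=\sqrt\Delta\;\E_\gamma[1/C(U_1)]=:A_0.$$
The constant $A_0$ equals $\sqrt{\Delta p/q}$ in the first case and $\sqrt{\Delta p}\,e^{\beta\Delta/2}$ in the second. In particular, the Gaussian integral defining $r$ converges. Hence $r(x)=r(0)e^{-kx^2}$ for some $k$ with $\tau+2k>0$, and $r(0)=A_0\sqrt{\tau+2k}$. Using $\ln x\le x-1$,
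$$\ln r(1)=\ln A_0+\tfrac12\ln(\tau+2k)-k\le\ln A_0+\tfrac12(\tau-1).$$
By (\ref{phis}), the right side is $-\Phi$ or $-\Phi_+$, respectively. On $\Theta$ we have $\prod_ir(\xi_i)=r(1)^d$.

In the first case $f=\prod_iF_i$ is feasible and has loss at most $e^{-d\Phi}$. Its conditional expectation $f_t$ is a function of $(t,U)$ times
$$\exp\Big(-\frac{|\sqrt N\,U+Y_t|^2}{2(d/(s\Delta)+T-t)}\Big),$$
so It\^o's formula gives (\ref{rule}). In the second case, Jensen's inequality gives $e^{-K}\le\E_\Q[Z\prod_iF_i]$ for every prior. Averaging over $U$ and using (\ref{dual}) yields $R\ge d\Phi_+$.

\emph{Step 2: the matching bounds.} Take the uniform prior on $\Theta$. The cap $\{\xi:\xi\cdot H\ge\sqrt{d(1-\Delta)}\,|H|\}$ has probability $\Delta^{d/2}e^{o(d)}$, which does not depend on $H\ne0$. Let $\bar Y_\parallel$ and $\bar Y_\perp$ be the components of $\bar Y$ along $U$ and orthogonal to it. By (\ref{foc}) and the Cauchy--Schwarz inequality,
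$$\ln M\ge\frac d2(\ln\Delta-\alpha-\beta)+\sqrt d\,\Big(a\sqrt\alpha\,|U|+a\sqrt\beta\,\bar Y_\parallel+c\sqrt\beta\,|\bar Y_\perp|\Big)+o(d),$$
with a deterministic error term. Under the standard normal law, $|U|$, $\bar Y_\parallel$ and $|\bar Y_\perp|$ are independent, with laws $\chi_d$, $\gamma$ and $\chi_{d-1}$.

For either chi variable, Laplace's method gives $d^{-1}\ln\E e^{x\sqrt d\,\chi}\to\Lambda(x)$, where
$$\Lambda(x)=\max_{v>0}\Big\{xv+\ln v-\frac{v^2-1}2\Big\},\qquad
\Lambda\Big(\sqrt y-\frac1{\sqrt y}\Big)=\frac{y-1+\ln y}2.$$
Also $\E\chi_{d-1}/\sqrt d\to1$. Substituting in (\ref{bayes}) gives, in the first and second case respectively,
\begin{align}
\limsup\Big(-\frac1d\ln V\Big)&\le\frac{\alpha+\beta-\ln\Delta}2-\Lambda(a\sqrt\alpha)+\frac{a^2\beta}2+\Lambda(-c\sqrt\beta),\label{c1}\\
\limsup\frac Rd&\le\frac{\alpha+\beta-\ln\Delta}2-\Lambda(a\sqrt\alpha)-c\sqrt\beta.\label{c2}
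\end{align}
In both cases $a\sqrt\alpha=\sqrt p-1/\sqrt p$. In the first case,
$$-c\sqrt\beta=\sqrt q-1/\sqrt q,\qquad p-1=a^2/\Delta+a^2\beta,\qquad1-q=c^2/\Delta.$$
With (\ref{phis}) and (\ref{foc}), these identities show that the right side of (\ref{c1}) is $\Phi$. In the second case $p-1=a^2/\Delta$ and $c\sqrt\beta=\beta\Delta=c^2/\Delta$, so the right side of (\ref{c2}) is $\Phi_+$. Thus $-d^{-1}\ln V\to\Phi$ and $R/d\to\Phi_+$. Theorem 3(b) gives the limit for $V_+$.

\emph{Step 3: the lower bound in (\ref{finite}).} Let the $\xi_i$ be independent random signs. The posterior mean of $\rho_i$ at time $t$ is
$$\hat\rho_{t,i}=\sqrt{s/d}\,\tanh\big(\sqrt\alpha\,U_i+\sqrt{s/d}\,Y_{t,i}\big).$$
Since $Z$ is the stochastic exponential of $\int\hat\rho\cdot dY$, we have $K=\frac12\E_\Q\int_0^T|\hat\rho_t|^2dt$. Using (\ref{dual}), Jensen's inequality and $|\tanh x|\le\min(1,|x|)$,
$$R\le\E_\pi K\le\frac{sT}2\min\{1,\ \alpha(1+\alpha)+\beta/2\}\le sT(\alpha+\beta).$$
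Now apply Theorem 3(a).
\end{proof}

By Theorem 4, the best Sharpe ratio that can be guaranteed on $\Theta$ satisfies
$$\ln(1+\SR^2)=d\,\Phi+o(d),$$
against $d\beta$ for the informed investor. So $\Phi/\beta$ is the learnable fraction of the frontier's exponent. As $\beta\to0$ it tends to $\alpha/(1+\alpha)$, the shrinkage factor familiar from static portfolio choice (Kan and Zhou (2007)). If $\alpha=0$ and $\beta\to\infty$, both $\Phi$ and $\Phi_+$ are asymptotic to $\beta/2$. This proves the sharpness claimed after Theorem 3.

The lower bound in (\ref{finite}) shows that the Sharpe ratio of every algorithm tends to zero in the worst case once $d\gg s^2T(N+T)$. For example, take $500$ assets, $s=1$, twenty years of data and a one-year horizon. The informed investor has Sharpe ratio $1.31$. Every learner has Sharpe ratio below $0.3$ in some market of $\Theta$.

\subsection{A learner that needs no prior knowledge}

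Rule (\ref{rule}) needs $s$, and it makes no use of structure such as sparsity or a common sign of the $\rho_i$. We now build a learner that needs no input and profits from any structure that is invariant under relabeling. Its benchmark is an agent who is told the numbers $\rho_1,\dots,\rho_d$ but not which asset has which. That agent faces the set $\Theta_\rho$ of all rearrangements of $\rho$.

In this subsection we normalize by setting
$$\theta_i=\sqrt{N+T}\,\rho_i,\qquad H_i=\frac{\sqrt N\,U_i+\sqrt T\,\bar Y_i}{\sqrt{N+T}}.$$
The pair $(U_i,\bar Y_i)$ then has density $e^{\theta_iH_i-\theta_i^2/2}$ with respect to $\gamma\otimes\gamma$. Let $G$, $\nu_U$ and $\mu_H$ be the empirical laws of the $\theta_i$, the $U_i$ and the $H_i$. For a law $\nu$ on $\R$, let $\tilde\nu$ be the law of $H_1$ when $(U_1,\bar Y_1)\sim\nu\otimes\gamma$.

Thus $\tilde\nu_U$ is the cross-section of cumulative returns to be expected at time $T$ if prices are martingales from time $0$ on. The learner bets that the realized cross-section will differ from it. With $W_1$ the Wasserstein distance, define
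$$A=\Big\{W_1(\mu_H,\tilde\nu_U)\le2b'\sqrt{(2+|U|^2/d)/d}\Big\},$$
and let the learner replicate
\begin{equation}\label{univ}
X_T=w-(w-x_0)\,\frac{\mathbf 1_A}{\E_\Q\mathbf 1_A}.
\end{equation}

Its performance involves the entropic transport cost
$$S(G,\mu)=\inf\big\{\E[\theta^2/2-\theta h]+I(\theta;h):\ \theta\sim G,\ h\sim\mu\big\},$$
the infimum being over couplings. This is Schr\"odinger's problem; see L\'eonard (2014). Put
$$\Psi(G)=\inf_\nu\{\KL(\nu\,|\,\gamma)+S(G,\tilde\nu)\},$$
where $\nu$ ranges over laws of finite relative entropy. Without training data, $\Psi(G)=S(G,\gamma)$.

\begin{theorem}
The learner (\ref{univ}) has $X\ge0$. For every $B>0$ there is a constant $C$, depending only on $B$ and $w/x_0$, such that for all $d\ge2$, all $N,T$, and all $\rho$ with $\max_i|\theta_i|\le B$, its loss satisfies
$$d\,\Psi(G)-C\sqrt d\ \le\ -\ln L_\rho\ \le\ -\ln V_+(\Theta_\rho)\ \le\ d\,\Psi(G)+C\sqrt{d\ln d}.$$
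\end{theorem}

\begin{proof}
We begin with three facts. First,
\begin{equation}\label{lip}
|S(G,\mu)-S(G,\mu')|\le B\,W_1(\mu,\mu').
\end{equation}
To see this, glue a coupling $(\theta,h)$ to an optimal coupling $(h,h')$ so that $\theta,h,h'$ is a Markov chain. Then $I(\theta;h')\le I(\theta;h)$, and $\E[\theta h]$ changes by at most $B\,\E|h-h'|$. Second, the entropy inequality applied to $x^2/4$ gives
\begin{equation}\label{m2}
\int x^2d\nu\le4\,\KL(\nu\,|\,\gamma)+2.
\end{equation}
Third, $\nu=\gamma$ and the independent coupling show that $\Psi(G)\le B^2/2$.

\emph{Step 1: solvency.} Fix $U$. Under $\Q$ the $H_i$ are independent normal variables, with means $m_i$ satisfying $|m_i|\le|U_i|$ and with variance at most one. Their average law is $\tilde\nu_U$. If $F_i$ are their distribution functions, then
$$v(x):=\frac1d\sum_iF_i(x)(1-F_i(x))\le\frac1{2d}\sum_ie^{-(x-m_i)^2/2}.$$
Since $W_1$ is the $L^1$ distance between distribution functions,
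$$\E_\Q W_1(\mu_H,\tilde\nu_U)\le\int\sqrt{v/d}\;dx
\le\Big(\frac\pi d\int(1+x^2)v\,dx\Big)^{1/2}\le2\sqrt{\frac{2+|U|^2/d}d}.$$
Markov's inequality gives $\E_\Q\mathbf 1_A\ge1-1/b'=1/b$. Hence $X\ge0$ and $L_\rho\le b^2\,\PP_\rho(A)$. The learner is invariant under permutations, so its loss is constant on $\Theta_\rho$. This proves the middle inequality.

\emph{Step 2: the left inequality.} Let $k=-\ln\PP_\rho(A)$. We may assume $k\le dB^2/2$, since otherwise $k\ge d\Psi(G)$. Let $J$ be the law of $(U,\bar Y)$ under $\PP_\rho(\cdot\,|A)$. Its relative entropy with respect to the unconditioned law is $k$. That law is a product over $i$, so the marginals $J_i$ of $(U_i,\bar Y_i)$ satisfy
\begin{equation}\label{super}
k\ge\sum_i\KL(J_i\,|\,\PP_{\rho,i})=\sum_i\Big(\KL(J_i\,|\,\gamma\otimes\gamma)+\E_J[\theta_i^2/2-\theta_iH_i]\Big).
\end{equation}

Let $\iota$ be an independent uniform index, and let $\nu$ and $\mu$ be the laws of $U_\iota$ and $H_\iota$ under $J$. With $\bar J=d^{-1}\sum_iJ_i$, data processing gives
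$$\frac1d\sum_i\KL(J_i\,|\,\gamma\otimes\gamma)=I(\iota;U_\iota,\bar Y_\iota)+\KL(\bar J\,|\,\gamma\otimes\gamma)\ge I(\theta_\iota;H_\iota)+\KL(\nu\,|\,\gamma).$$
Therefore $k/d\ge\KL(\nu\,|\,\gamma)+S(G,\mu)$.

It remains to replace $\mu$ by $\tilde\nu$. Apply (\ref{m2}) to each $U_i-\sqrt N\rho_i$ and use (\ref{super}). This gives $\E_J(U_\iota-\sqrt N\rho_\iota)^2\le2B^2+2$, and hence $\int x^2d\nu\le6B^2+4$. Now $\mu=\E_J\mu_H$, $\tilde\nu=\E_J\tilde\nu_U$, and $J$ is carried by $A$. The joint convexity of $W_1$ yields
$$W_1(\mu,\tilde\nu)\le2b'\sqrt{6(1+B^2)/d}.$$
By (\ref{lip}), $k\ge d\Psi(G)-5b'B(1+B)\sqrt d$. Together with $L_\rho\le b^2e^{-k}$, this proves the left inequality.

\emph{Step 3: the right inequality.} Take the uniform prior on $\Theta_\rho$. Then $M=\mathrm{per}(\Gamma)/d!$, where $\Gamma_{ij}=e^{\theta_iH_j-\theta_i^2/2}$ and per denotes the permanent. We use two classical results. A positive matrix can be written as $\Gamma_{ij}=e^{x_i}\Pi_{ij}e^{y_j}$ with $\Pi$ doubly stochastic (Sinkhorn (1964)). A doubly stochastic matrix has permanent at least $d!/d^d$ (Egorychev (1981), Falikman (1981)). Hence, for every doubly stochastic $\Pi'$,
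$$\ln M\ge\sum_ix_i+\sum_jy_j-d\ln d\ge\sum_{i,j}\Pi'_{ij}\ln\frac{\Gamma_{ij}}{d\,\Pi'_{ij}},$$
where the second inequality is $\sum\Pi'_{ij}\ln(\Pi'_{ij}/\Pi_{ij})\ge0$.

If the pair $(i,j)$ has law $\Pi'/d$, the last sum equals $-d\{\E[\theta_i^2/2-\theta_iH_j]+I(i;j)\}$. Every coupling of $G$ and $\mu_H$ lifts to such a pair with the same mutual information, by spreading mass uniformly over ties. We conclude that
$$\ln M\ge-d\,S(G,\mu_H).$$

Choose $\nu$ within $1/d$ of the infimum defining $\Psi(G)$. By (\ref{bayes}), the Gibbs variational principle and (\ref{lip}),
$$R(\Theta_\rho)\le d\,\KL(\nu\,|\,\gamma)+d\,\E S(G,\mu_H)\le d\,\Psi(G)+1+dB\,\E W_1(\mu_H,\tilde\nu),$$
where the $H_i$ are now independent with law $\tilde\nu$.

We have $S(G,\tilde\nu)\ge-B(1+\int x^2d\nu)^{1/2}$. With (\ref{m2}) and $\Psi(G)\le B^2/2$, this bounds the second moments of $\nu$ and $\tilde\nu$ in terms of $B$. If $F$ is the distribution function of $\tilde\nu$, then
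$$\E W_1(\mu_H,\tilde\nu)\le\int_{|x|\le\sqrt d}\sqrt{\frac{F(1-F)}d}\,dx+2\int_{|x|>\sqrt d}F(1-F)\,dx\le C\sqrt{\frac{\ln d}d}.$$
Here we used the Cauchy--Schwarz inequality with weight $1+|x|$ in the first integral, and Chebyshev's inequality in the second. Thus $R(\Theta_\rho)\le d\Psi(G)+C\sqrt{d\ln d}$. In particular $R(\Theta_\rho)\le Cd$, and Theorem 3(b) completes the proof.
\end{proof}

Under bankruptcy prohibition, then, knowing the whole distribution of the assets' Sharpe ratios is worth nothing at leading order. The only cost comes from not knowing their labels, and $\Psi$ measures it. For instance, if all the $\rho_i$ are equal, then $d\Psi(G)=|\rho|^2T/2$, which by Theorem 3(b) is the exponent of a fully informed solvent investor. Theorem 4 turns these statements into statements about Sharpe ratios.

Apart from formula (\ref{rule}) and Step 3 of its proof, Theorem 5 uses only the Gaussian vectors $U$ and $\bar Y$, and so does Theorem 6. The exponents therefore apply also to non-stationary markets in which $\rho_t$ changes arbitrarily between $n$ equal subperiods and follows the same path in each episode. One takes the $nd$ normalized increments as coordinates. Each change of regime adds to the dimension in the same way as a new set of assets.

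\section{Conclusions}

The learnable part of the MV frontier is governed by a rate--distortion function, with bounds that hold for every uncertainty set, dimension and horizon. With many assets this leads to exact exponents. They show that no algorithm, model-free or not, avoids the statistical curse of dimensionality. They also show that a solvent investor can do as well, to leading order, as one who knows everything about the drifts except their labels.

The results have three limitations. For the unconstrained problem on a general set, $R$ determines the exponent only within a factor of two, and we have computed the exact exponent only for spheres. The proof of Theorem 2 needs a price of risk that does not react to past price shocks, so momentum and mean reversion are not covered. Finally, while (\ref{rule}) is explicit, replicating (\ref{univ}) requires Gaussian probabilities in dimension $d$, and we have not studied the cost of computing them accurately.

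\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bielecki, T.~R., Jin, H., Pliska, S.~R. and Zhou, X.~Y. (2005). Continuous-time mean-variance portfolio selection with bankruptcy prohibition. \emph{Math. Finance} 15.
\item Borell, C. (2000). Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12.
\item Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26.
\item Chen, K., Yu, X. and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.
\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint.
\item Chen, W.-N. and Wang, I.-H. (2019). Anonymous heterogeneous distributed detection: optimal decision rules, error exponents, and the price of anonymity. \emph{IEEE Trans. Inform. Theory} 65.
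\item Csisz\'ar, I. (1974). On an extremum problem of information theory. \emph{Studia Sci. Math. Hungar.} 9.
\item Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER working paper.
\item De Franco, C., Nicolle, J. and Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{Int. J. Theor. Appl. Finance} 22. arXiv:1811.06893.
\item Deng, Y., Gao, J. and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.
\item Egorychev, G.~P. (1981). The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42.
\item El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \emph{Ann. Statist.} 38.
\item Falikman, D.~I. (1981). Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki} 29.
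\item F\"ollmer, H. and Gundel, A. (2006). Robust projections in the class of martingale measures. \emph{Illinois J. Math.} 50.
\item F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \emph{Finance Stoch.} 3.
\item Huang, Y., Jia, Y. and Zhou, X.~Y. (2026). Mean--variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. \emph{Management Sci.} arXiv:2412.16175.
\item Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{J. Financ. Quant. Anal.} 42.
\item L\'eonard, C. (2014). A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.} 34.
\item Marano, S. and Willett, P. (2019). Algorithms and fundamental limits for unlabeled detection using types. \emph{IEEE Trans. Signal Process.} 67.
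\item Merton, R.~C. (1980). On estimating the expected return on the market. \emph{J. Financ. Econ.} 8.
\item Pham, H., Wei, X. and Zhou, C. (2022). Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. \emph{Math. Finance} 32. arXiv:1809.01464.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symposium}.
\item Schied, A. and Wu, C.-T. (2005). Duality theory for optimal investments under model uncertainty. \emph{Statist. Decisions} 23.
\item Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35.
\item Wang, H. (2019). Large scale continuous-time mean-variance portfolio allocation via reinforcement learning. arXiv:1907.11718.
\item Wang, H. and Zhou, X.~Y. (2020). Continuous-time mean--variance portfolio selection: a reinforcement learning framework. \emph{Math. Finance} 30, 1273--1308. arXiv:1904.11392.
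\item Zhou, X.~Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Appl. Math. Optim.} 42, 19--33.
\end{list}}

\end{document}
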